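# Mistake Bounds for Learning to Play Repeated Games Against Finite Automata

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A player whose strategy is computed by a finite automaton cannot remain unpredictable forever. Work in both game theory and learning theory has asked how much an unrestricted opponent can gain from this, and how soon. The basic case is *penny-matching*, in which the opponent is paid for guessing the automaton's action. Each guess also determines the automaton's next state. The states are never shown, and the automaton cannot be reset.

Gilboa and Samet [6] studied how to exploit an unknown automaton, and Fortnow and Whang [4] gave a polynomial-time strategy for penny-matching. Freund, Kearns, Mansour, Ron, Rubinfeld and Schapire [5] made the duration of learning an explicit measure of success. They also stressed that winning at penny-matching need not require a model of the adversary. Yet the best published bound we know of comes from a method that pays for an entire model. There are $2^{O(n\log n)}$ automata with $n$ states, so the halving algorithm [9] makes $O(n\log n)$ mistakes. The corresponding result for zero-sum games is due to Neyman and Okada [11]. Neyman [10] conjectured that this duration is necessary: a suitably chosen random automaton should be able to secure the value of the game for any $o(n\log n)$ rounds.

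In this paper we determine how the number of mistakes depends on the length of the game. Let $M(n,T)$ be the least expected number of mistakes that can be guaranteed in $T$ rounds against every $n$-state automaton. For $16n\le T\le n^2$ we prove that

$$\Omega\Big(n\log\frac Tn\Big)\;\le\; M(n,T)\;\le\; O\Big(n\log\frac Tn+n\sqrt{\log n\log\log n}\Big).$$

Thus $M(n,T)=\Theta(n\log(T/n))$ from $T=n2^{\sqrt{\log n\log\log n}}$ up to $T=n^2$, after which it stays at $\Theta(n\log n)$. In particular, the halving bound has the right order only when $T\ge n^{1+\Omega(1)}$. Moreover, any fixed fraction less than one of the rounds can be won within $O(n\sqrt{\log n\log\log n})$ rounds, well before the conjectured threshold.

To see why a saving is possible, note that nearly all of the $n\log n$ bits describing an automaton specify where its transitions lead. A transition is expensive to describe only if it can lead almost anywhere. But if transitions scatter the play widely, then pieces of earlier play can be spliced together in many ways. The player can use this freedom to return repeatedly to a few chosen states and learn long winning sequences from them. Our strategy pursues both possibilities: either the relevant transitions have a short description, or long winning sequences use up the game. The main difficulty is to recognize states when the part of the automaton being visited keeps changing.

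Precise statements follow the definitions in Section 2. Section 3 proves the lower bound. Section 4 develops the method for recognizing states, which by itself gives a polynomial-time strategy that wins almost every round after $n^{1+o(1)}$ rounds. Section 5 proves the upper bound. That strategy is not computationally efficient, and our bounds leave a gap for games shorter than the range stated above.

## 2 Models and Definitions

The *adversary* is an automaton with at most $n$ states over a fixed alphabet of $k\ge2$ actions. Each state has an output action. In each *round* the player makes a guess and then sees the output of the current state. The next state is a function of the current state and the guess. A *mistake* is a round in which the guess differs from the output. The player knows $n$ and $T$ and may randomize. The automaton is fixed before play begins. We define $M(n,T)$ as the minimum over strategies of the maximum over automata of the expected number of mistakes in $T$ rounds.

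This model applies to any game matrix $G$. The player fixes a best reply to each action of the adversary and plays the reply to its guess. Every round without a mistake then pays at least $\bar v=\min_b\max_aG_{a,b}$.

The *matching word* of a state is the sequence of outputs produced from it when every guess is correct. A state *fits* a word $w$ if $w$ is a prefix of its matching word. To *try* $w$ is to guess its symbols in order, stopping after the first mistake or at the end of $w$.

Logarithms are binary, constants may depend on $k$, and $n$ is sufficiently large. Let $\lambda$ be the least power of two that is at least $\log n$. The letter $W$ denotes a power of two with $\log W\ge\sqrt{\lambda\log\lambda}$, so $W$ exceeds every fixed power of $\lambda$.

We often use the following *time bound*. Suppose that each of certain occasions leads, with conditional probability at least $a$, to a stretch of play lasting at least $g$ rounds or until play stops. Suppose also that these stretches are disjoint. Since at most $T/g+1$ stretches can begin, the expected number of occasions is at most $(T/g+1)/a$.

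## 3 Games Against Combination Locks

A combination lock reveals one bit for each mistake. We make it more expensive by following each new mistake with a short random string. A single transition can store such a string, as in the lower bound on the VC dimension of automata [7].

**Theorem 3.1** *If $16n\le T\le n^2$, then $M(n,T)=\Omega(n\log(T/n))$.*

**Proof:** Let $h$ be the largest power of two with $h\le\frac12\sqrt{T/n}$. A lock has $h$ *positions*, each with a random output bit and a random *penalty string* of $\log h$ bits. It also has a state for every nonempty binary string of length at most $\log h$. Such a state outputs its first bit and, whatever the guess, moves to the rest of the string. When the string is exhausted, play returns to the first position of the lock.

A correct guess at a position leads to the next position, and a wrong guess leads to its penalty string. We join $\lfloor(n-1)/(3h)\rfloor$ independent locks in series and end with an absorbing state. There are $\Omega(n)$ positions and at most $n$ states.

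Fix a strategy. An attempt at a lock lasts at most $2h$ rounds, and either contains a mistake or opens the lock. If the absorbing state is not reached, there are therefore at least $T/(2h)-n\ge nh$ mistakes. We are done if this happens with probability at least $1/2$.

Otherwise the expected number of positions visited is $\Omega(n)$. The first visit to a position is a mistake with conditional probability $1/2$. Such a mistake is followed by $\log h$ independent fair bits that the player has not seen. At most one of these strings is cut short by the end of the game. Hence the expected number of mistakes is $\Omega(n\log h)$. □(Theorem 3.1)

## 4 Games Against Finite Automata in Polynomial Time

We next show how to recognize states approximately. Our construction resembles the classification trees used for learning automata [8] and serves the purpose of a homing sequence [12]. It has to be built during play, and it must remain useful when the distribution of visited states changes. Its first application is the following.

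**Theorem 4.1** *There are a constant $C$ and a strategy that computes each guess in time polynomial in $n$ with the following property. Against every $n$-state automaton, and for every $T\ge n2^{C\sqrt{\log n\log\log n}}$, its expected fraction of mistakes in $T$ rounds is at most $2^{-\Omega(\sqrt{\log n\log\log n})}$.*

**Proof:** We prove two lemmas in the generality needed for Section 5.

Divide play into *steps* and the steps into *blocks*. At the start of each step a multiset of states *arrives*. It may depend on the automaton and the past in any way, and it is not shown to the player. A procedure is then *called* at no more than one of the arrivals, each being chosen with conditional probability exactly $q$. In a call, the automaton is in the chosen state and the procedure may try one word. A block has at most $\Gamma$ arrivals. When a block ends, a fair coin declares it *kept* or *dropped*.

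Let $f(w)$ be the number of arrivals so far that fit $w$. Given parameters $g,\delta,N$, call an arrival *ripe* if at least $3\delta N$ arrivals in earlier blocks share the first $g$ symbols of its matching word.

**Lemma 4.2** *There is an integer constant $c$ with the following property. If $g/\delta\le n$ and $N\ge(g\Gamma\lambda/(\delta q))^c$, there is a procedure that maintains estimates $\hat f(w)$ for $|w|\le g$. It updates its memory only at the ends of kept blocks, using only the calls in those blocks. With probability at least $1-n^{-10}$,*

$$|\hat f(w)-f(w)|\le\delta N$$

*for all such $w$, at every block boundary by which at most $N$ states have arrived. While these estimates hold, a call at a ripe arrival makes $g$ consecutive correct guesses with probability at least $\delta/2$.*

We call this procedure a *tracker* of length $g$, accuracy $\delta$ and capacity $N$.

**Proof:** We grow a dictionary by extending frequent words, in the spirit of [14]. Let $\zeta=\delta N/(3g)$. The dictionary has $S=1+\lceil2kgN/\zeta\rceil=O(g^2/\delta)$ slots and initially contains only the empty word.

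With probability $1/2$, a call chooses a uniform slot and tries the word in it, if there is one. It scores a *hit* if there is no mistake. We let $\hat f(w)$ be $4S/q$ times the number of hits for $w$ in kept blocks. At the first block boundary where a word of length less than $g$ has $\hat f(w)\ge\zeta$, we *expand* it by putting its $k$ one-symbol extensions in free slots, if available. With the remaining probability $1/2$, a call tries a uniformly chosen word of length $g$ with $\hat f(w)\ge2\delta N$, if there is one.

For a word in a slot, let $f^+(w)$ count the fitting arrivals since its insertion. The number of hits minus $qf^+(w)/(2S)$ is a martingale with increments at most $1$ in absolute value. It moves only in the at most $N$ steps with arrivals. The number of kept hits minus half the number of hits is a martingale with increments at most $\Gamma$ in absolute value. It moves at no more than $N$ coin tosses. By the maximal form of Azuma's inequality and a union bound over slots, with probability at least $1-n^{-10}$ we always have

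$$|\hat f(w)-f^+(w)|=O\big((S/q)\Gamma\sqrt{N\lambda}\big)\le\zeta/2 .$$

Here $c$ is chosen large enough for the last inequality and for $\Gamma\le\zeta/2$.

Every expanded word is then fitted by at least $\zeta/2$ arrivals. There are at most $2N/\zeta$ such words of each length, so the slots never run out. A word of length less than $g$ is fitted by at most $3\zeta/2+\Gamma\le2\zeta$ arrivals while it is present and unexpanded. Until $w$ is inserted, one of its proper prefixes is present and unexpanded. Thus at most $2g\zeta$ arrivals fitting $w$ are missed, and the total error is at most $2g\zeta+\zeta/2\le\delta N$.

Finally, at most $1/\delta$ words of length $g$ have $\hat f\ge2\delta N$, and a ripe arrival fits one of them. □(Lemma 4.2)

In our applications fewer than $n^3$ trackers receive arrivals, and all the counts we estimate are at most $n^4$. Tracker failures therefore contribute $o(1)$ to the expectations below, and we disregard them.

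We now combine trackers. At each step a multiset of states, called *items*, is presented, with at most $\Gamma$ items per block. Set

$$r=\lceil2\lambda/\log W\rceil,\qquad \delta=\lambda^{-10},\qquad N_i=BW^{i-1}\quad(1\le i\le r),$$

where $B$ is the least power of $W$ that Lemma 4.2 allows as a capacity. At most one item per step is *probed*, each with probability $(r+1)q$. A probe starts with the automaton in the state given by its item.

We maintain trees of levels $r,\ldots,1$. An internal node holds a word and has one child for each output sequence that can result from trying it. A leaf of a level-$i$ tree holds a tracker of length $g$, accuracy $\delta$ and capacity $N_i$. If $i>1$, it also holds a tree of level $i-1$. There is one tree of level $r$, and every tree starts as a single leaf.

A probe descends the level-$r$ tree by trying the words at its internal nodes. At a leaf it enters the tree held there, and so on. Before starting, it chooses $i$ uniformly from $\{0,\ldots,r\}$. If $i\ge1$, it stops at its level-$i$ leaf and calls that leaf's tracker. If $i=0$, it stops at its level-$1$ leaf without a call.

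Every item, probed or not, counts as an arrival at each of the $r$ leaves that its descent would meet, in the state in which it would meet that leaf. Its level-$1$ leaf is its *signature*.

A leaf of capacity $N$ is *split* at the first block boundary where its estimate for the empty word reaches $N/2$. We choose uniformly among the maximal words with $\hat f\ge2\delta N$ and append an arbitrary symbol. The leaf becomes an internal node holding the resulting word. Its tracker and its lower tree are discarded, and its children are new leaves.

**Lemma 4.3** *Suppose that $W,g\le n^{1/3}$ and that the number $I$ of items presented is at most $n^2$. Each probe makes at most $3Wr+1$ mistakes, and each signature belongs to at most $B$ items. Moreover, the items can be classified as stable or unstable so that:*

1. *For each state $z$, the stable items equal to $z$ have at most $W^{47}$ different signatures.*
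2. *The expected number of unstable items is at most $32r\delta\,E[I]+2(T/g+1)/(\delta^2q)$.*

*Equal items of the same step are classified alike.*

**Proof:** By Lemma 4.2, a leaf of capacity $N$ receives at most $N$ arrivals, and at least $N/3$ if it is split. A level-$i$ tree receives at most $WN_i$ items. This holds for $i=r$ as well, because $W^r\ge n^2$. So each tree has at most $3W$ internal nodes, which proves the first assertions. Each tree also has at most $n$ nodes in all.

Let $\kappa=\lambda/\delta^2$. Within one tree, let $m_v(z)$ count the items equal to $z$ that arrived at $v$ while it was a leaf. The nodes with $m_v(z)>0$ lie on one path. Call these arrivals *old* if $v$ is split and

$$\kappa\,m_v(z)<\sum_{u\text{ a proper ancestor of }v}m_u(z).$$

An item is *unstable* if it is old at some level.

At a split node where the arrivals from $z$ are not old, their cumulative number grows by a factor of at least $1+1/\kappa$. Including the final leaf of the path, at most $5\kappa\lambda$ nodes of a tree therefore receive stable items equal to $z$. These items have at most $(5\kappa\lambda)^r\le\lambda^{23r}\le W^{47}$ signatures.

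To count unstable items, let $A_v$ be the old arrivals at a split node $v$ of capacity $N$. This multiset is determined before the word at $v$ is drawn. The nodes with $|A_v|<10\delta N$ contribute at most $30\delta I$ old arrivals per level. At any other node, let $w$ be the longest word of length at most $g$ that is fitted by more than half of $A_v$.

If $|w|=g$, at least $5\delta N-3\delta N-\Gamma\ge\delta N$ arrivals at $v$ were ripe. By the time bound, the expected number of ripe arrivals over all levels is at most $2(T/g+1)/(\delta q)$. These nodes thus contribute at most $2(T/g+1)/(\delta^2q)$ in expectation.

Suppose that $|w|<g$. We have $\hat f(w)\ge2\delta N$, and there are at most $1/\delta$ maximal words to choose from. With probability at least $\delta$, the word placed at $v$ is therefore a proper extension of $w$. In that case no child would receive more than half of $A_v$. Indeed, fewer than half of $A_v$ fail to fit $w$. The others reveal their next output, and by the choice of $w$ no such output is shared by more than half of $A_v$.

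Following [13], call one child of each internal node *heavy*, choosing a child whose subtree ends up largest. A path enters at most $\lambda$ children that are not heavy. The old arrivals from $z$ at any one node are at most a $1/\kappa$ fraction of all arrivals from $z$ in that tree. Hence, on each level, at most $\lambda I/\kappa$ old arrivals would go from their node to a child that is not heavy. By the preceding paragraph, the expected sum of $|A_v|$ over the remaining nodes of the level is at most

$$(2/\delta)\,\lambda E[I]/\kappa=2\delta E[I].$$

Adding the three contributions proves the lemma. □(Lemma 4.3)

For the theorem, take $W$ as small as permitted and $g=W^2$. Each step is a block whose only item is the current state. The player probes it and then makes one arbitrary guess. Thus $\Gamma=1$, $q=1/(r+1)$ and $B=W^{O(1)}$.

For $T\le n^2$, there are at most $nW^{47}B$ stable items, so Lemma 4.3 gives $E[I]\le nW^{O(1)}+T\lambda^{O(1)}/W^2$. Each step makes at most $3Wr+2$ mistakes. For $T_0=nW^{C'}$ with $C'$ a large constant, the expected fraction of mistakes is therefore at most $W^{-1/2}$. In longer games we restart every $T_0$ rounds, which at most doubles this bound. The trees and dictionaries have polynomial size and can be maintained in polynomial time. □(Theorem 4.1)

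## 5 Games Against Finite Automata with Few Mistakes

The strategy just given makes $W^{O(1)}$ mistakes per state. We now reduce this to $O(\log W)$. Most guesses will be made by a halving algorithm. Probes will be rare, and their purpose will be to ensure that the halving algorithm has a short correct hypothesis.

**Theorem 5.1** *For every $T\ge n$,*

$$M(n,T)=O\Big(n\log(T/n)+n\sqrt{\log n\log\log n}\Big).$$

Restarting the strategy at regular intervals gives the following bound on the initialization time of [5].

**Corollary 5.2** *For every game $G$ and $0<\epsilon\le1/2$, there is a strategy whose expected average payoff against every $n$-state automaton is at least $\bar v-\epsilon$ at all times after*

$$O\Big(\frac n\epsilon\Big(\log\frac1\epsilon+\sqrt{\log n\log\log n}\Big)\Big)$$

*rounds. The constant depends only on $G$.*

In penny-matching $\bar v=1$, whereas the value of the game is $1/2$. Theorem 3.1 shows that for this game the bound is optimal whenever $n^{-1/2}\le\epsilon\le2^{-\sqrt{\log n\log\log n}}$. The rest of the section proves Theorem 5.1.

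### 5.1 The Strategy

Let $W$ be the least permitted value that is at least $T/n$. We must achieve $O(n\log W)$ expected mistakes. All the sizes chosen below are bounded powers of $W$, and we may assume they are at most $n^{1/3}$. Otherwise $\log W=\Omega(\log n)$, and halving over all automata suffices.

**The walk.** Let $D=W^{50}$. Take a tracker of length $D^3$ and accuracy $1/D$, with $q=\Gamma=1$, and let $R$ be the least power of $W$ allowed as its capacity. The *walk* from a state $x$ consists of $R$ consecutive calls to a new copy of this tracker. All walks use the same random string, including the tracker's private block coins. This string is drawn once, at the start of play. The states $z_1(x),\ldots,z_R(x)$ at which the calls begin are then functions of $x$.

**Parameters.** With $r$ and $\delta$ as in Section 4, set

$$p=\frac1{\lambda^4R},\qquad q=\frac p{2R(r+1)}.$$

Let $g$ and $\Lambda$ be the least powers of $W$ with $g\ge W^3/q$ and $\Lambda\ge W/q^3$. We use the trees of Section 4 with $\Gamma=\Lambda R$, which determines $B$. Finally, set

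$$Z=\Lambda W,\qquad X=BZW,\qquad m=4c+1,\qquad \ell=X^{6m+42}.$$

Consecutive steps form *groups* of $\lambda^3$ steps, blocks of $\Lambda$ steps and *legs* of $\ell$ steps. These partitions are nested, since the sizes are powers of two.

**A step.** Let $x_\sigma$ be the state at the start of step $\sigma$. Its items are $z_1(x_\sigma),\ldots,z_R(x_\sigma)$. The step has three parts.

1. With probability $p$ the player makes an *excursion*. With probability $1/2$ this is the entire walk. Otherwise the player chooses $j$ uniformly, follows the walk to $z_j(x_\sigma)$, and probes that item. A probe that chooses level $0$ is called a *record*. A record may be followed by a *trip*, defined in Section 5.3.
2. The player makes one guess using the predictor described below.
3. Suppose the step ends a group that has had no excursion and no mistake. The player then continues to use the predictor until it makes a mistake, or for $T$ rounds. We call this a *tail*.

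The rounds in parts 2 and 3 are *predicted rounds*. Each is tagged with its step number. It is also tagged as a *restart* if it is the first predicted round of its block or the first after an excursion.

**The predictor.** Section 5.5 gives a fixed rule for interpreting a bit string as a program that predicts outputs along a sequence of tagged rounds. Give a program of length $s$ the weight $4^{-s}$, so that the total weight is $2$. The predictor runs all programs on the predicted rounds of the earlier kept blocks followed by those of the current block. Among the programs that have always been right, it takes a weighted plurality vote. Note that a dropped block leaves no trace in the predictor or in the trees.

**Stopping.** Define the *cost* to be the number of mistakes plus the number of excursions. If the cost reaches $n\lambda$, the player switches to halving over all automata and makes $O(n\lambda)$ further mistakes. It therefore suffices to bound the expected cost before this switch. In doing so we may ignore events of probability $O(1/\lambda)$.

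Every group except possibly the last adds to the cost, so there are at most $N_*=2n\lambda^4$ steps. An excursion, apart from its trip, makes at most $R+3Wr+1\le2R$ mistakes. Excursions thus have expected cost $O(pRN_*)=O(n)$. It remains to consider trips and predicted rounds.

### 5.2 Landmarks

Lemma 4.3 allows each state many signatures. We compensate by using the walk to pass from the $n$ states to a much smaller set.

Call $x$ *easy* if some state occurs at least $5R/D$ times among the $z_j(x)$. The walk from an easy state has at least $R/D$ ripe calls. Each ripe call makes $D^3$ correct guesses with conditional probability at least $1/(2D)$. By a Chernoff bound and a union bound over $x$, with probability $1-O(1/n)$ the walk from every easy state lasts at least $RD/4$ rounds. Fix a random string for which this holds.

For the analysis only, give the states independent exponential variables $e_z$ of mean one, as in [2]. Let $\mu_x(z)$ be the fraction of indices $j$ with $z_j(x)=z$. The *landmark* $z(x)$ is the state minimizing $e_z/\mu_x(z)$. It has distribution $\mu_x$ and is independent of the play.

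The *label* of step $\sigma$ consists of $z(x_\sigma)$ and the signature of that item in that step. The step is *regular* if $x_\sigma$ is not easy and this item is stable.

**Lemma 5.3** *With probability $1-O(1/\lambda)$, there are at most $n/\lambda^3$ irregular steps and at most $n/\lambda^3$ distinct labels. Each state is the landmark of at most $W^{47}B$ regular steps.*

**Proof:** A step performs its entire walk with probability $p/2$. By the time bound, the expected number of steps starting at easy states is $O(\lambda^4T/D+\lambda^4R)=O(n/W)$.

Given the play, the landmark of a step is distributed as a uniform item of that step. By Lemma 4.3, the expected number of steps whose landmark item is unstable is at most $32r\delta N_*+O(n/W)=O(n/\lambda^5)$.

The minimum defining $z(x)$ is exponential with mean one. With probability $1-O(1/n)$ it is at most $3\lambda$ for every $x$. The landmarks of states that are not easy then satisfy $e_z\le15\lambda/D$, and the expected number of such $z$ is $O(\lambda n/D)$. Each gives at most $W^{47}$ labels of regular steps. Markov's inequality proves the first assertion, and the second follows directly from Lemma 4.3. □(Lemma 5.3)

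### 5.3 Trips

Two records are *linked* if they have the same signature. They are *truly linked* if they also end in the same state. Each record has at most $B$ links. The player sees the links but does not know which are true.

A *window* of scale $j\in\{1,\ldots,\lambda\}$ is a dyadic interval $J$ of $2^j$ legs. Its first and second halves are $J^-$ and $J^+$. A leg is *clean* if it contains no trip. A *$J$-route* from a record $\pi_0$ is a sequence

$$\pi_0,\pi_0',\pi_1,\pi_1',\ldots,\pi_{m-1}',\pi_m$$

of records in clean legs of $J^-$. Here $\pi_i'$ lies in the same leg as $\pi_i$ and is not earlier, and $\pi_{i+1}$ is linked to $\pi_i'$. The route's *destination* is the leg of $\pi_m$. There are at most $(\ell B)^m$ such routes from any record.

To follow a route, the player repeats the guesses made from the end of $\pi_i$ to the end of $\pi_i'$, for each $i$ in turn. It then repeats those made from the end of $\pi_m$ to the end of the destination. It gives up as soon as an output differs from the one originally seen. A route is *true* if all its links are true. Following a true route from the end state of $\pi_0$ leads to the end state of the destination.

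When $J^-$ is complete, each of its legs independently becomes a *$J$-target* with probability $X/\Delta^m$, where $\Delta=\ell/X^2$. Each target has a tracker of length $\ell^2$, accuracy $\ell^{-1/2}$ and capacity $\ell^{m-1}=\ell^{4c}$, with $q=\Gamma=1$. This tracker is replaced by a new one whenever its capacity is used up.

After each record, the player makes a trip with probability $1/(\ell X)$. It chooses uniformly a scale, an index $a\le B$ and an index $y\le Y=X^{3m+10}$. Let $J$ be the current window of that scale. If the current leg is in $J^+$, the player finds the $a$th record of $J^-$ linked to the current record. It follows the $y$th $J$-route from that record to a $J$-target. If it completes the route, it calls the target's tracker. If any of these objects does not exist, the trip is empty.

**Lemma 5.4** *Trips make $O(n)$ mistakes in expectation. With probability $1-O(1/\lambda)$, there are at most $\lambda n/Z$ trips, and there is a graph $H$ on the legs with the following properties.*

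1. *It has at most $\lambda n/Z$ edges and degree at most $\ell B$.*
2. *For every window $J$, any two records in $J^-$ that are truly linked to a common record in $J^+$ lie in legs at distance at most $2m$ in $H$.*

**Proof:** The expected number of trips is at most $N_*/(\ell X)\le n/\ell$. Each makes $O(\ell R)\le\ell B$ mistakes. This proves the assertions about trips.

Call a record in $J^-$ *wide* if it has true $J$-routes to at least $\Delta^m$ different destinations. A *chance* is a triple $(J,\pi,\pi')$ in which $\pi$ is wide in $J^-$ and is truly linked to $\pi'$ in $J^+$. We first show that there are few chances.

The $J$-targets are drawn after the $J$-routes are determined. A wide record therefore has no true route to a $J$-target with probability at most $e^{-X}$. Its expected number of routes to $J$-targets is at most $(\ell B)^mX/\Delta^m\le X^{3m+1}$, so it has more than $Y$ of them with probability at most $X^{-9}$. There are at most $\lambda N_*$ pairs $(J,\pi)$, and each takes part in at most $B$ chances. The expected number of chances affected by these two failures is thus $O(n/X^8)$.

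Call a trip *true* if it starts with a true link and follows a true route. Each remaining chance gives a true trip with conditional probability at least

$$\frac1{\ell X\lambda BY}\ge\frac1{\ell X^{3m+12}},$$

and different chances give different trips. Apart from one trip that may be cut short, a true trip calls its target's tracker at the end state of that target.

All but $O(\ell^{-1/2}\ell^{m-1})$ of the true calls to any one tracker are ripe. The number of trackers used is at most the number of targets plus the number of trips divided by $\ell^{m-1}$. The expected number of targets is at most

$$\frac X{\Delta^m}\cdot\frac{\lambda N_*}\ell\le\frac{nX^{2m+2}}{\ell^{m+1}}\le\frac n{\ell^m}.$$

So the expected number of true calls that are not ripe is $O(n\ell^{-3/2})$. By the time bound, the expected number of ripe calls is at most $2\sqrt\ell\,(T/\ell^2+1)=O(nX\ell^{-3/2})$. Consequently,

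$$E[\text{number of chances}]=O\big(nX^{3m+13}/\sqrt\ell+n/X^8\big)=O(n/X^8).\tag{1}$$

For each window $J$, go through the pairs of records described in property 2 whose legs are clean. Join their legs by an edge of a graph $H_J$ whenever their current distance in $H_J$ exceeds $2m$. This is the greedy spanner construction [1], and $H_J$ has no cycle of length at most $2m$. Let $H$ be the union of the $H_J$, together with an edge for every link involving a leg that is not clean. Property 2 and the degree bound are immediate. The edges of the last kind number at most $\ell B\cdot N_*/(\ell X)\le n/Z$ in expectation.

Each edge of $H_J$ has two *ends*, one at each of its records. Order the ends within a leg by time, breaking ties arbitrarily. Call every end $0$-good. Call an end $(i+1)$-good if its leg contains at least $\Delta$ later ends whose opposite ends are $i$-good. Let $b_i$ count the ends that are not $i$-good.

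In any leg, the ends that are not $(i+1)$-good form a final segment, and at most $\Delta$ of them have an $i$-good opposite. Hence $b_{i+1}\le b_i+\Delta|J^-|$, and $b_m\le m\Delta|J^-|$.

From an $m$-good end there are at least $\Delta^m$ true routes that trace distinct non-backtracking walks of length $m$ in $H_J$. Their destinations are distinct, since $H_J$ has no short cycle. The record at this end is therefore wide, and by the construction of $H_J$ it takes part in a chance. Each record carries at most $B$ ends of $H_J$. Summing over the windows whose first half is complete and using (1), the expected total number of edges in the $H_J$ is at most

$$m\Delta\lambda N_*/\ell+O(Bn/X^8)=O(n/Z).$$

Markov's inequality completes the proof. □(Lemma 5.4)

### 5.4 From Records to All Steps

Call two legs *near* if their distance in $H$ is at most $2m$, and *far* otherwise. We use the same words for the steps and blocks they contain.

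Lemma 5.4 concerns records, which occur in only a small fraction of the steps. We cannot simply treat them as a random sample, since later play might avoid the states that were recorded. This is the reason for dropping blocks.

A *bad triple* consists of steps $\sigma_1,\sigma_2,\sigma_3$ with the same label, lying in three different dropped blocks, such that $\sigma_1$ and $\sigma_2$ are far and, for some window $J$, we have $\sigma_1,\sigma_2\in J^-$ and $\sigma_3\in J^+$.

**Lemma 5.5** *With probability $1-O(1/\lambda)$, there is no family of $n/\lambda$ or more disjoint bad triples.*

**Proof:** Say that a step is *realized* if it makes a record starting at its landmark. Given the play before the step, its label is determined, and it is realized with probability at least $q$. Realized steps with the same label have truly linked records. By Lemma 5.4, no bad triple has all three steps realized.

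We handle the dependence between blocks with a union bound over short descriptions, a device also used in adaptive data analysis [3]. Give each step an independent random seed for its excursion. Give each block its coin and a seed for the splits made at its end. Trips and targets use separate randomness.

A *guide* consists of:

- a number of blocks, at most $N_*/\Lambda$, with a starting state and a color in $\{1,2,3\}$ for each;
- a list of at most $\lambda n/Z$ steps, with a state for each;
- a graph on the legs with at most $\lambda n/Z$ edges.

There are $\exp(O(n\lambda^5/\Lambda))$ guides.

Given a guide, simulate that number of blocks with the same seeds and coins, but without trips or a stopping rule. Put the automaton in the prescribed state at the start of each block, and just before part 2 of each listed step. Measure distances in the guide's graph. On the event of Lemma 5.4, some guide reproduces $H$ together with the labels and records of all complete blocks of the real game. Its colors are arbitrary. By averaging, we can choose them so that at least $1/27$ of any given family of bad triples are *properly colored*, meaning that $\sigma_i$ has color $i$.

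Now fix a guide. Condition on the variables $e_z$, the block coins and all seeds belonging to kept blocks. This determines the predictor and the trees at the start of every simulated block. The dropped blocks are therefore independent.

For $0\le i\le3$, let $\nu_i$ be the largest number of disjoint, properly colored bad triples whose first $i$ steps are realized. To compare $\nu_i$ with $\nu_{i-1}$, reveal all dropped blocks of the other two colors. Then reveal the dropped steps of color $i$ in order. At the start of each such step, *select* it if it forms a triple of the kind counted by $\nu_{i-1}$ with two unused steps, and mark all three as used.

The resulting family is maximal, so it has at least $\nu_{i-1}/3$ triples. Each selected step is realized with conditional probability at least $q$. A Chernoff bound gives, for every $s$,

$$\Pr[\nu_{i-1}\ge s\text{ and }\nu_i<qs/6]\le e^{-qs/24}.$$

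Applying this three times,

$$\Pr[\nu_0\ge n/(27\lambda)\text{ and }\nu_3=0]\le\exp(-\Omega(q^3n/\lambda)).$$

Since $\Lambda\ge W/q^3$, the sum of these probabilities over all guides is $o(1/\lambda)$. □(Lemma 5.5)

**Lemma 5.6** *With probability $1-O(1/\lambda)$, there is a list of $O(n/\lambda)$ pairs, each consisting of a landmark and a leg, with the following properties. Each leg occurs at most $\ell$ times. For each step of a complete block, the landmark of that step is listed with a near leg.*

**Proof:** Go through the complete blocks in order. For each label occurring in a block, call the pair (label, block) *new* unless the same label already forms a new pair with an earlier dropped block that is near. List the landmark and leg of every new pair. Only the length of the list needs proof.

The dropped blocks that form new pairs with one label are mutually far, and so lie in distinct legs. Among any $\lambda+2$ distinct legs, there are two in $J^-$ and one in $J^+$ for some $J$. To see this, take the smallest window containing them. If its first half contains only one of the legs, discard that leg and repeat within the second half. Each repetition lowers the scale, and there are only $\lambda$ scales.

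We can therefore extract disjoint bad triples until at most $\lambda+1$ of these blocks remain for each label. By Lemmas 5.3 and 5.5, there are $O(n/\lambda)$ new pairs in dropped blocks.

For the kept blocks, first replace $H$ by a fixed graph. The number of new pairs in a block is then at most $\Lambda$ and is determined before the block's coin is tossed. Let $U$ and $V$ be the running totals for kept and dropped blocks. Since $(e^u+e^{-2u})/2\le1$ for $0\le u\le1/4$, the process $\exp((U-2V)/(4\Lambda))$ is a supermartingale. Hence

$$\Pr[U-2V\ge n/\lambda]\le\exp(-n/(4\lambda\Lambda)).$$

There are only $\exp(O(\lambda^2n/(\Lambda W)))$ graphs with at most $\lambda n/Z$ edges. By a union bound, $U\le2V+n/\lambda$ holds for $H$ itself with probability $1-O(1/\lambda)$. □(Lemma 5.6)

### 5.5 A Short Program

We now specify how programs are interpreted. A malformed program makes arbitrary predictions.

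**Lemma 5.7** *With probability $1-O(1/\lambda)$, some program of length $O(n\log W)$ is correct on every predicted round of every kept block.*

**Proof:** Assume the conclusions of Lemmas 5.3, 5.4 and 5.6. The expected number of restarts is $O(n/W)$, so assume also that there are at most $n/\lambda$ of them.

Give each state $x$ the *name* $(z(x),i)$, where $i$ numbers the states with that landmark. States that begin a regular step are numbered first, so they have $i\le W^{47}B$. Any name can be written in $O(\lambda)$ bits.

Given $H$, the list of Lemma 5.6 and the number $\sigma$ of a regular step, the name of $x_\sigma$ also has a short form. It specifies a near leg, an entry of the list for that leg, and $i$. This takes

$$O\big(\log\big((\ell B+1)^{2m}\cdot\ell\cdot W^{47}B\big)\big)=O(\log W)$$

bits. One further bit indicates which form is used.

The *matching graph* has an edge from each state to its successor under a correct guess, and each vertex carries its output. Its components are cycles with rooted trees attached. It can therefore be described up to isomorphism in $O(n)$ bits.

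Choose a set $K$ of $O(n/\lambda^2)$ states that meets every path of $\lambda^3$ distinct states in this graph. There are at most $n$ such paths, so a random set of density $2/\lambda^2$ works with positive probability.

The program's header contains $H$, the list of Lemma 5.6, the matching graph, and the name and vertex of each state in $K$. Its length is $O(n)$.

While running, the program holds a *token* for the current state, which is either a name or a vertex of the matching graph. It reads the rest of its bits as needed, according to these rules:

- At a restart, it reads the name of the current state.
- A name belonging to $K$ is immediately replaced by its vertex.
- The prediction at a vertex is that vertex's output. The output of a name is read and stored the first time it is needed.
- Between two rounds with no restart, a vertex followed by a correct guess moves along the matching graph. In every other case, the program looks up the next name in a table indexed by the token and the guess. A missing entry is read and stored.

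When the true names and outputs are supplied, every prediction is correct. The table has at most $2kn$ entries.

We claim that no entry is read on moving into a round of a tail. A tail is preceded by $\lambda^3$ consecutive correct predicted rounds with no restart between them. If the token was a vertex in any of these rounds, it remains a vertex throughout the tail. Otherwise these rounds avoided $K$, so they repeated a state. The play has then gone around a cycle of the matching graph, and all entries along that cycle are already stored. This proves the claim.

Each table entry is therefore read in part 2 of a step $\sigma$ that has no excursion, and it is the name of $x_\sigma$. At regular steps the short form is available, for a total of $O(n\log W)$ bits. Irregular steps and restarts take $O(\lambda)$ bits each and $O(n)$ in total. The outputs take another $O(n)$ bits. □(Lemma 5.7)

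Along the kept blocks, each mistake of the predictor at least halves the weight of the programs that have always been right. When the conclusion of Lemma 5.7 holds, there are therefore $O(n\log W)$ such mistakes. Since the cost is capped at $n\lambda$, the same bound holds in expectation.

A block's coin is tossed after its mistakes have been made. The expected number of mistakes in the predicted rounds of all complete blocks is thus twice that for the kept blocks. An unfinished block adds at most $2\Lambda$ more. Together with the $O(n)$ expected cost of excursions and trips, this gives an expected cost of $O(n\log W)$. □(Theorem 5.1)

The term $n\sqrt{\log n\log\log n}$ comes from Lemma 4.3, where the number $\lambda^{O(r)}$ of signatures per state is balanced against the cost $O(Wr)$ of a probe. We do not know whether it can be removed. In particular, it remains open whether $O(n)$ rounds suffice to win any fixed fraction, less than one, of the rounds.
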